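\documentclass[11pt]{article}
\usepackage{amsthm, amsmath, amssymb, enumerate, fullpage, mathtools}
\usepackage{microtype}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem*{question*}{Question}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A Short Proof of Elliptic Regularity in Spectral Barron Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
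\maketitle

\begin{abstract}
We give a short proof of the theorem of Chen, Huang, Yang, and Zhou that solutions of second-order elliptic PDEs on $\BR^d$ gain two orders of spectral Barron regularity. One estimate on plane waves reduces the equation to a finite linear system, so that neither a compactness criterion in $L^1$ nor the theory of compact operators is needed. The proof also improves their dimension-independent constant. Combined with Wiener's lemma, the method shows that the smallness condition on the leading coefficient can be replaced by ellipticity.
\end{abstract}

\section{Introduction}

Grid-based methods for partial differential equations (PDEs) have a cost that grows exponentially with the dimension. Two-layer neural networks offer an alternative: by a theorem of Barron~\cite{Bar93}, they approximate a function at the rate $n^{-1/2}$ in the number $n$ of neurons as soon as a weighted $L^1$ norm of its Fourier transform is finite. Such norms define the \emph{spectral Barron spaces} $\CB^s$. To apply Barron's theorem to the equation
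\begin{equation}\label{eq:PDE}
\CL u\coloneqq-\nabla\cdot(A(x)\nabla u)+b(x)\cdot\nabla u+c(x)u=f\quad\text{on }\BR^d,
\end{equation}
one therefore needs a regularity theory in these spaces.

After the work~\cite{LLW21} on a bounded domain, such a theory was obtained on $\BR^d$ for the Schr\"odinger equation in~\cite{CLLZ23} and for equations with a drift in~\cite{FL26}. Small perturbations of the leading coefficient appear in~\cite{CLT25}. Chen, Huang, Yang, and Zhou~\cite{CHYZ26} treated~\eqref{eq:PDE} with $A$ close to a constant matrix and with $b$ and $c\ge0$ of arbitrary size. They first invert an auxiliary operator with variable leading coefficient, and then apply the Fredholm alternative to the remaining terms. Most of their proof is a verification, several pages long, of the Kolmogorov--Riesz compactness criterion for an operator that contains this auxiliary inverse.

\begin{question*}
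Can the regularity theorem be read off directly from the symbol of $\CL$?
\end{question*}

\subsection*{Our Contribution}
We show that it can. The result we reprove is the following; see Theorem~\ref{thm:main} for the exact statement.

\begin{theorem*}[Informal version]
Let $A$, $b$, and $c\ge 0$ be Barron perturbations of constants, as in (A1)--(A3) of Assumption~\ref{assum}. Then $\CL$ is an isomorphism from $\CB^{s+2}$ onto $\CB^s$.
\end{theorem*}

The idea is as follows. Since $\CB^s$ is an $L^1$ space in the frequency $\xi$, we may treat our operators like matrices on $\ell^1$, whose norm is the largest norm of a column. The column at $\xi$ is the normalized image of the plane wave $e^{ix\cdot\xi}$. If $\CL_0$ is the constant-coefficient part of $\CL$, the columns of $\CL\CL_0^{-1}-I$ are explicit. They are continuous in $\xi$, and their norms stay below one at infinity. Subtracting a step function of $\xi$ therefore leaves a contraction, and a step function is an operator of finite rank. Existence then follows from uniqueness by linear algebra.

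The same estimate improves the dimension-independent bound of~\cite{CHYZ26} (Corollary~\ref{cor:dimind}). We also correct one clause of the original statement, concerning what the constant depends on (Remark~\ref{rmk:constant}).

\subsection*{Related Works}
We keep from~\cite{CHYZ26} the splitting of the coefficients and the use of the maximum principle. The plan of deducing existence from uniqueness is already present in~\cite{LLW21,CLLZ23,FL26}. The proof in~\cite{CHYZ26} could be shortened by quoting the compactness of multiplication operators~\cite[Proposition~2.3]{CLT25}, but that result rests on an $L^1$ compactness argument of the same kind. Here that argument is removed.

Our tools are classical. Splitting an integral operator into a finite-rank part and a small part is Schmidt's method~\cite{Sch07}, and the description of operators on $L^1$ by vector-valued kernels can be found in~\cite[Chapter~III]{DU77}. In Barron spaces, contraction at high frequencies has been used for electronic wave functions~\cite{Yse26,MY26}, and a form of our column bound appears in Ji and Wang~\cite[Lemma~3.7]{JW26}. The latter paper solves parabolic equations without a smallness condition by means of a frozen-coefficient parametrix and Wiener's lemma. These two ingredients also enter Appendix~\ref{app:large}.

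\subsection*{Organization of the Paper}
\begin{itemize}
\item Section~\ref{sec:setup} contains the statements and compares the two proofs.
\item Section~\ref{sec:proofs} contains the complete proof, which does not use the appendices.
\item Appendix~\ref{app:large} removes the smallness condition.
\item Appendix~\ref{app:example} gives an example concerning the constants.
\end{itemize}

\section{Main Results and Outline of the Proof}\label{sec:setup}

For $x,\xi\in\BR^d$ we write
\[
e_\xi(x)\coloneqq e^{ix\cdot\xi},\qquad \rho(\xi)\coloneqq\sqrt{2(1+|\xi|^2)}.
\]

\begin{definition}
For $s\ge0$, the \emph{spectral Barron space} $\CB^s$ consists of the functions $g(x)=\int_{\BR^d}\widehat g(\xi)e_\xi(x)\dd\xi$ with
\[
\|g\|_{\CB^s}\coloneqq\int_{\BR^d}|\widehat g(\xi)|\,\rho(\xi)^s\dd\xi<\infty.
\]
The norm of a vector- or matrix-valued function is the sum of the norms of its entries.
\end{definition}

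This is the normalization of~\cite{CHYZ26}. We allow complex-valued functions, but the coefficients of $\CL$ are always real. An operator is called \emph{invertible} if it has a bounded two-sided inverse.

\begin{assumption}\label{assum}
Fix $s\ge0$. We consider the following conditions.
\begin{enumerate}
\item[(A1)] $c=\alpha+w\ge0$, with a constant $\alpha>0$ and $w\in\CB^s$.
\item[(A2)] $b=\beta+v$, with $\beta\in\BR^d$ and $v_1,\dots,v_d\in\CB^s$.
\item[(A3)] $A=M+E$, where $M$ is a constant symmetric matrix with $M\ge mI_d$ for some $m>0$, and $E=(E_{jk})$ is symmetric with entries in $\CB^{s+1}$ and
\begin{equation}\label{eq:small}
\|E\|_{\CB^{s+1}}<\mu\coloneqq\min\{\alpha,m\}.
\end{equation}
\item[(A3')] In addition to (A3), $\|E\|_{\CB^{s+1}}+\|v\|_{\CB^s}+\|w\|_{\CB^s}\le K<\mu$.
\end{enumerate}
\end{assumption}

\begin{theorem}[{\cite[Theorem~2.4]{CHYZ26}}]\label{thm:main}
Under (A1)--(A3), the operator $\CL\colon\CB^{s+2}\to\CB^s$ is invertible. In particular, for each real $f\in\CB^s$, equation~\eqref{eq:PDE} has exactly one solution $u^*\in\CB^{s+2}$. This solution is real, and
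\[
\|u^*\|_{\CB^{s+2}}\le C\|f\|_{\CB^s}.
\]
One may take
\begin{equation}\label{eq:C}
C=L\Bigl(1+L\bigl(\|v\|_{\CB^s}+\|w\|_{\CB^s}\bigr)\|(I+\CT)^{-1}\|_{\CB^{s+1}\to\CB^{s+1}}\Bigr),
\qquad L\coloneqq\frac{2}{\mu-\|E\|_{\CB^{s+1}}},
\end{equation}
where $\CT u\coloneqq(\alpha+\beta\cdot\nabla-\nabla\cdot A\nabla)^{-1}(v\cdot\nabla u+wu)$ and the operator norm is taken over real functions.
\end{theorem}

\begin{corollary}\label{cor:dimind}
Under (A1), (A2), and (A3'),
\[
\|u^*\|_{\CB^{s+2}}\le\frac{2}{\mu-K}\,\|f\|_{\CB^s}.
\]
\end{corollary}

This implies both bounds in~\cite[Corollary~2.5]{CHYZ26}, and removes a factor $1+K/\mu$ from the one stated in terms of $K$.

\begin{remark}\label{rmk:constant}
Formula~\eqref{eq:C} is exactly the constant obtained in~\cite{CHYZ26}. The statement there adds that it depends on $E$, $v$, and $w$ only through their Barron norms. We omit this clause because it is false under (A1)--(A3) alone: in Appendix~\ref{app:example}, the best constant tends to infinity while these norms and all other parameters stay fixed. Under (A3'), a bound of that kind is provided by Corollary~\ref{cor:dimind}.
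\end{remark}

The proof has three steps.
\begin{enumerate}[Step 1.]
\item If the columns of an operator $R$ are continuous in the frequency and their norms stay below one at infinity, then $I+R$ is invertible whenever it is injective.
\item The operator $\CL$ is injective, by the maximum principle.
\item Applying $\CL$ to a plane wave shows that Step~1 applies to $R=\CL\CL_0^{-1}-I$, where
\[
\CL_0\coloneqq-\nabla\cdot M\nabla+\beta\cdot\nabla+\alpha.
\]
\end{enumerate}
Two choices account for the saving over~\cite{CHYZ26}.
\begin{enumerate}[(1)]
\item We factor out only the Fourier multiplier $\CL_0$, and we do so on the right. The three perturbations $E$, $v$, $w$ are then covered by the single inequality~\eqref{eq:key}, and the solution lies in $\CB^{s+2}$ without a bootstrap. The operator $\CT$ is needed only to express the constant in the form~\eqref{eq:C}.
\item We discretize the frequency of the input. This requires the continuity of one explicit function of $\xi$, whereas the Kolmogorov--Riesz criterion requires tail and translation estimates that are uniform over the image of the unit ball.
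\end{enumerate}

\begin{remark}
By~\cite[Proposition~3.1]{FL26}, in the form quoted in~\cite[Theorem~2.6]{CHYZ26}, a real $u\in\CB^k$ with $k\in\mathbb N$ can be approximated in $H^k(\Omega)$, on a bounded domain $\Omega$, by a two-layer cosine network with $n$ neurons and error at most $(|\Omega|/n)^{1/2}\|u\|_{\CB^k}$. The example in~\cite{CHYZ26} has $s=0$, $\mu=|\Omega|=1$, $K=1/2$, and $\|f\|_{\CB^0}\le1$. There Corollary~\ref{cor:dimind} lowers the width that suffices for $H^2$ accuracy $\varepsilon$ from $\lceil36\varepsilon^{-2}\rceil$ to $\lceil16\varepsilon^{-2}\rceil$.
\end{remark}

\section{Proof of the Regularity Theorem}\label{sec:proofs}

\subsection{Basic Properties of Spectral Barron Spaces}

\begin{proposition}\label{prop:basic}
Let $s\ge0$.
\begin{enumerate}[(1)]
\item $\CB^s$ is a Banach space of continuous functions vanishing at infinity, and $\sup|g|\le\|g\|_{\CB^s}\le\|g\|_{\CB^{s+1}}$. If $g\in\CB^{s+1}$, then $g\in C^1$ and $\|\partial_jg\|_{\CB^s}\le2^{-1/2}\|g\|_{\CB^{s+1}}$.
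\item For $g\in\CB^s$, the map $\xi\mapsto ge_\xi$ is continuous from $\BR^d$ to $\CB^s$, and $\|ge_\xi\|_{\CB^s}\le\rho(\xi)^s\|g\|_{\CB^s}$.
\item For a bounded, strongly measurable $q\colon\BR^d\to\CB^s$, the operator with columns $q(\xi)$,
\[
R_qf\coloneqq\int_{\BR^d}\widehat f(\xi)\rho(\xi)^s\,q(\xi)\dd\xi,
\]
satisfies $\|R_q\|_{\CB^s\to\CB^s}\le\sup_\xi\|q(\xi)\|_{\CB^s}$. In particular, $\|gf\|_{\CB^s}\le\|g\|_{\CB^s}\|f\|_{\CB^s}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The map $g\mapsto\rho^s\widehat g$ is an isometry onto $L^1$. The rest follows from $\rho\ge1$, the Riemann--Lebesgue lemma, and differentiation under the integral with $|\xi_j|\le2^{-1/2}\rho(\xi)$.

(2) The Fourier transform of $ge_\xi$ is $\widehat g(\cdot-\xi)$, so the bound follows from
\[
\rho(\xi+\eta)^2\le2+4|\xi|^2+4|\eta|^2\le\rho(\xi)^2\rho(\eta)^2.
\]
Continuity is clear when $\widehat g$ is continuous with compact support. Such $g$ are dense, and the bound is locally uniform in $\xi$, so continuity holds for all $g$.

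(3) This is the triangle inequality for the Bochner integral. By~(1), the integral can be evaluated pointwise in $x$. The choice $q(\xi)=\rho(\xi)^{-s}ge_\xi$ then gives $R_qf=gf$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:dimind}}

The first lemma is Step~1.

\begin{lemma}\label{lem:step}
Let $q\colon\BR^d\to\CB^s$ be continuous, with $\limsup_{|\xi|\to\infty}\|q(\xi)\|_{\CB^s}<1$. Then $I+R_q=U+F$ for bounded operators $U,F$ on $\CB^s$, with $U$ invertible and $F$ of finite rank. If $I+R_q$ is injective, then it is invertible.
\end{lemma}

\begin{proof}
Choose $\theta\in(0,1)$ and a closed cube outside which $\|q(\xi)\|_{\CB^s}\le\theta$. On the cube, $q$ is uniformly continuous. Hence there is a step function $q_0$, with finitely many values and equal to zero outside the cube, such that $\|q(\xi)-q_0(\xi)\|_{\CB^s}\le\theta$ for all $\xi\in\BR^d$. By Proposition~\ref{prop:basic}(3) and the Neumann series, $U\coloneqq I+R_{q-q_0}$ is invertible. The range of $F\coloneqq R_{q_0}$ lies in the span of the values of $q_0$.

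Now write $I+R_q=U(I+G)$ with $G\coloneqq U^{-1}F$. If $I+G$ is injective, it restricts to a bijection $J$ of the finite-dimensional range of $G$. Then $(I+G)(I-J^{-1}G)=I$, so $I+G$ is invertible.
\end{proof}

For Step~2, we expand
\begin{equation}\label{eq:nondiv}
\CL=-\sum_{j,k}A_{jk}\partial_j\partial_k+\widetilde b\cdot\nabla+c,\qquad\widetilde b_k\coloneqq b_k-\sum_j\partial_jE_{jk}.
\end{equation}
By Proposition~\ref{prop:basic}, these coefficients are bounded, $\CL\colon\CB^{s+2}\to\CB^s$ is bounded, and $A(x)\ge(m-\|E\|_{\CB^{s+1}})I_d$ is uniformly positive definite. The next proof is the usual one for the weak maximum principle~\cite[Section~3.1]{GT01}.

\begin{lemma}\label{lem:unique}
Under (A1)--(A3), the operator $\CL$ is injective on $\CB^{s+2}$.
\end{lemma}

\begin{proof}
Let $u\in\CB^{s+2}$ satisfy $\CL u=0$. Then $u$ is $C^2$ and vanishes at infinity, and we may assume that it is real. Fix $\lambda$ so large that $-A_{11}\lambda^2+\widetilde b_1\lambda+c<0$ everywhere. For $\varepsilon>0$, the function $z\coloneqq u+\varepsilon e^{\lambda x_1}$ satisfies $\CL z<0$. It has no positive local maximum, since at such a point $\CL z\ge cz\ge0$. Thus $z(x)\le\max_{|y|=r}|z(y)|$ for $|x|\le r$. Letting $\varepsilon\to0$ and then $r\to\infty$ gives $u\le0$. The same applies to $-u$.
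\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:dimind}}]
The symbol $p(\xi)\coloneqq\xi^\top M\xi+i\beta\cdot\xi+\alpha$ of $\CL_0$ satisfies $|p|\ge\operatorname{Re}p\ge\mu\rho^2/2$. Hence $\CL_0\colon\CB^{s+2}\to\CB^s$ is invertible, with
\[
\CL_0^{-1}f(x)=\int_{\BR^d}\frac{\widehat f(\xi)}{p(\xi)}\,e_\xi(x)\dd\xi,\qquad\|\CL_0^{-1}\|_{\CB^s\to\CB^{s+2}}\le\frac2\mu.
\]
Differentiating under the integral, we obtain
\[
\CL\CL_0^{-1}=I+R_q,\qquad q(\xi)\coloneqq\frac{(\CL-\CL_0)e_\xi}{p(\xi)\rho(\xi)^s},
\]
where
\[
(\CL-\CL_0)e_\xi=-\sum_{j,k}i\xi_k\,\partial_j(E_{jk}e_\xi)+\sum_ji\xi_j\,v_je_\xi+we_\xi.
\]
By Proposition~\ref{prop:basic}(1) and (2), these three terms are continuous in $\xi$ with values in $\CB^s$. Their norms are at most $\frac12\rho^{s+2}\|E\|_{\CB^{s+1}}$, $2^{-1/2}\rho^{s+1}\|v\|_{\CB^s}$, and $\rho^s\|w\|_{\CB^s}$, respectively. Thus $q$ is continuous and
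\begin{equation}\label{eq:key}
\|q(\xi)\|_{\CB^s}\le\frac1\mu\left(\|E\|_{\CB^{s+1}}+\frac{\|v\|_{\CB^s}}{(1+|\xi|^2)^{1/2}}+\frac{\|w\|_{\CB^s}}{1+|\xi|^2}\right).
\end{equation}
As $|\xi|\to\infty$, the right-hand side tends to $\|E\|_{\CB^{s+1}}/\mu<1$. The operator $I+R_q$ is injective by Lemma~\ref{lem:unique}, hence invertible by Lemma~\ref{lem:step}. Therefore $\CL=(I+R_q)\CL_0$ is invertible. If $f$ is real, then so is $u^*=\CL^{-1}f$, by uniqueness. It remains only to identify the constants.

\medskip
\noindent\textbf{The constant in Corollary~\ref{cor:dimind}.}
Under (A3'), inequality~\eqref{eq:key} gives $\|R_q\|\le K/\mu$. Hence $\|\CL^{-1}\|\le\frac2\mu(1-K/\mu)^{-1}=2/(\mu-K)$.

\medskip
\noindent\textbf{The constant~\eqref{eq:C}.}
Write $\CL=\CL_A+V$ with $V\coloneqq v\cdot\nabla+w$. We have $\|V\|_{\CB^{s+1}\to\CB^s}\le\|v\|_{\CB^s}+\|w\|_{\CB^s}$, and the corollary applied to $\CL_A$ gives $\|\CL_A^{-1}\|_{\CB^s\to\CB^{s+2}}\le L$. Multiplying out shows that $I-\CL^{-1}V$ is the inverse of $I+\CT=I+\CL_A^{-1}V$ on $\CB^{s+1}$. Now~\eqref{eq:C} follows by taking norms in
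\[
u^*=\CL_A^{-1}(f-Vu^*)=\CL_A^{-1}\bigl(f-V(I+\CT)^{-1}\CL_A^{-1}f\bigr).\qedhere
\]
\end{proof}

\appendix

\section{Removing the Smallness Condition}\label{app:large}

Lemma~\ref{lem:step} also handles large $E$, once each plane wave is given a suitable amplitude.

\begin{theorem}\label{thm:large}
Assume (A1)--(A3), with~\eqref{eq:small} replaced by the condition that $A(x)$ is positive definite for every $x$. Then $\CL\colon\CB^{s+2}\to\CB^s$ is invertible.
\end{theorem}

We use two classical results.
\begin{itemize}
\item \emph{Wiener's lemma} for polynomial weights: if $a\in1+\CB^s$ has no zero on $\BR^d$, then $1/a\in1+\CB^s$. This is Gelfand's invertibility criterion for the Beurling algebra $L^1(\BR^d,\rho^s)\cong\CB^s$, whose characters are the point evaluations; see~\cite[Section~2.8]{Kan09}.
\item \emph{The method of continuity}~\cite[Theorem~5.2]{GT01}: let $T_0,T_1$ be bounded operators between Banach spaces such that $(1-t)T_0+tT_1$ is bounded below uniformly in $t\in[0,1]$. If $T_0$ is onto, then so is $T_1$.
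\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Since $A$ is continuous and tends to $M$ at infinity, it is uniformly positive definite. The proof of Lemma~\ref{lem:unique} therefore shows that $\CL$ is injective.

\medskip
\noindent\textbf{Choice of amplitudes.}
For $\xi\ne0$, the function $a_\xi\coloneqq\xi^\top A\xi/\xi^\top M\xi\in1+\CB^s$ is positive. By Wiener's lemma and the density of $\CB^{s+2}$ in $\CB^s$, for each unit vector $\omega$ there is $g\in\CB^{s+2}$ with $\|a_\omega(1+g)-1\|_{\CB^s}<1/2$. The same $g$ works in a neighborhood of $\omega$. Cover the unit sphere by finitely many such neighborhoods, with functions $g_j$, and take a subordinate continuous partition of unity $\chi_j$. Extend it by $\chi_j(t\omega)\coloneqq\min\{t,1\}\chi_j(\omega)$ for $t\ge0$, and put $h_\xi\coloneqq1+\sum_j\chi_j(\xi)g_j$. By convexity,
\begin{equation}\label{eq:amp}
\|a_\xi h_\xi-1\|_{\CB^s}\le1/2\qquad\text{for }|\xi|\ge1.
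\end{equation}

\noindent\textbf{The range of $\CL$ is closed.}
Define
\[
Sf(x)\coloneqq\int_{\BR^d}\frac{\widehat f(\xi)}{p(\xi)}\,h_\xi(x)e_\xi(x)\dd\xi
=\CL_0^{-1}f(x)+\sum_jg_j(x)\int_{\BR^d}\frac{\chi_j(\xi)\widehat f(\xi)}{p(\xi)}\,e_\xi(x)\dd\xi.
\]
The second expression shows that $S\colon\CB^s\to\CB^{s+2}$ is bounded. By~\eqref{eq:nondiv}, we have $\CL(h_\xi e_\xi)=(p(\xi)+r_\xi)e_\xi$, where
\[
r_\xi=\xi^\top[h_\xi A-M]\xi+i\xi\cdot[h_\xi\widetilde b-\beta-2A\nabla h_\xi]+[\CL h_\xi-\alpha].
\]
The entries of the three brackets are bounded continuous functions of $\xi$ with values in $\CB^s$. For $|\xi|\ge1$, the first term equals $(\xi^\top M\xi)(a_\xi h_\xi-1)$, so its norm is at most $|p(\xi)|/2$ by~\eqref{eq:amp}. Thus $\CL S=I+R_q$ with the continuous columns
\[
q(\xi)=\frac{r_\xi e_\xi}{p(\xi)\rho(\xi)^s},\qquad\|q(\xi)\|_{\CB^s}\le\frac12+O(|\xi|^{-1}).
\]
Lemma~\ref{lem:step} gives $\CL S=U+F$. The range of $\CL$ therefore contains $U(\ker F)$, a closed subspace of finite codimension, and so it is closed. By injectivity and the open mapping theorem, $\CL$ is bounded below.

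\medskip
\noindent\textbf{Surjectivity.}
For $t\in[0,1]$, the operator $\CL_t\coloneqq(1-t)\CL_0+t\CL$ also satisfies the hypotheses of the theorem. Hence $\inf\{\|\CL_tu\|_{\CB^s}:\|u\|_{\CB^{s+2}}=1\}$ is positive for each $t$. This quantity is Lipschitz in $t$, so it has a positive minimum. Since $\CL_0$ is onto, the method of continuity shows that $\CL$ is onto.
\end{proof}

\section{An Example Concerning the Constants}\label{app:example}

Let $G_t(x)\coloneqq e^{-t|x|^2}$ for $t>0$. Its Fourier transform is the centered Gaussian probability density with covariance $2tI_d$. Hence
\[
\|G_t\|_{\CB^0}=1,\qquad\|\Delta G_t\|_{\CB^0}=2dt,\qquad\|G_t\|_{\CB^2}\ge2.
\]
For $\varepsilon>0$ we have $\widehat G_{t(1+\varepsilon)}\ge(1+\varepsilon)^{-d/2}\widehat G_t$. As both densities have mass one,
\[
\|G_t-G_{t(1+\varepsilon)}\|_{\CB^0}\le2\bigl(1-(1+\varepsilon)^{-d/2}\bigr)\le d\varepsilon.
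\]

Fix $K\in[0,1]$ and consider $\CL=-\Delta+1-KG_{\varepsilon^2}$. Conditions (A1)--(A3) hold with $s=0$, $\alpha=m=1$, $M=I_d$, $E=0$, $\beta=v=0$, and $\|w\|_{\CB^0}=K$. None of these quantities depends on $\varepsilon$. However,
\[
\CL G_\varepsilon=-\Delta G_\varepsilon+(1-K)G_\varepsilon+K\bigl(G_\varepsilon-G_{\varepsilon(1+\varepsilon)}\bigr),
\]
and therefore
\[
\frac{\|G_\varepsilon\|_{\CB^2}}{\|\CL G_\varepsilon\|_{\CB^0}}\ge\frac{2}{1-K+3d\varepsilon}.
\]
Now let $\varepsilon\to0$. For $K<1$, we see that the constant in Corollary~\ref{cor:dimind} is optimal when $s=0$ and $\alpha=m=1$, in every dimension. For $K=1$, the ratio is unbounded, which proves the assertion of Remark~\ref{rmk:constant}.

\begin{thebibliography}{CHYZ26}

\bibitem[Bar93]{Bar93}
A.~R. Barron.
Universal approximation bounds for superpositions of a sigmoidal function.
\emph{IEEE Trans. Inform. Theory}, 39(3):930--945, 1993.

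\bibitem[CHYZ26]{CHYZ26}
Z.~Chen, L.~Huang, M.~Yang, and S.~Zhou.
Regularity of second-order elliptic PDEs in spectral Barron spaces.
arXiv:2602.19381, 2026.

\bibitem[CLLZ23]{CLLZ23}
Z.~Chen, J.~Lu, Y.~Lu, and S.~Zhou.
A regularity theory for static Schr\"odinger equations on $\BR^d$ in spectral Barron spaces.
\emph{SIAM J. Math. Anal.}, 55(1):557--570, 2023.

\bibitem[CLT25]{CLT25}
M.~Choulli, S.~Lu, and H.~Takase.
Functional analysis and partial differential equations in spectral Barron spaces.
arXiv:2507.06778, 2025.

\bibitem[DU77]{DU77}
J.~Diestel and J.~J. Uhl, Jr.
\emph{Vector Measures}.
American Mathematical Society, 1977.

\bibitem[FL26]{FL26}
Y.~Feng and J.~Lu.
Solution theory of Hamilton--Jacobi--Bellman equations in spectral Barron spaces.
\emph{SIAM J. Math. Anal.}, 58(1):636--660, 2026.

\bibitem[GT01]{GT01}
D.~Gilbarg and N.~S. Trudinger.
\emph{Elliptic Partial Differential Equations of Second Order}.
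Springer, 2001.

\bibitem[JW26]{JW26}
S.~Ji and X.~Wang.
Variable-coefficient parabolic equations and finite-horizon Hamilton--Jacobi--Bellman equations in augmented spectral Barron spaces.
arXiv:2609.00529, 2026.

\bibitem[Kan09]{Kan09}
E.~Kaniuth.
\emph{A Course in Commutative Banach Algebras}.
Springer, 2009.

\bibitem[LLW21]{LLW21}
J.~Lu, Y.~Lu, and M.~Wang.
A priori generalization analysis of the deep Ritz method for solving high dimensional elliptic partial differential equations.
In \emph{Conference on Learning Theory}, 2021.

\bibitem[MY26]{MY26}
P.~Ming and H.~Yu.
Sharp mixed spectral Barron regularity of Coulombic many-electron wave functions.
arXiv:2609.00872, 2026.

\bibitem[Sch07]{Sch07}
E.~Schmidt.
Zur Theorie der linearen und nichtlinearen Integralgleichungen.~II.
\emph{Math. Ann.}, 64:161--174, 1907.

\bibitem[Yse26]{Yse26}
H.~Yserentant.
The regularity of electronic wave functions in Barron spaces.
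\emph{ESAIM Math. Model. Numer. Anal.}, 60(2):689--699, 2026.

\end{thebibliography}

\end{document}
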